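# A short proof and a boundary correction for the exact sup-norm minimax constant on anisotropic Hölder classes

Claude

*Autonomous unpublished manuscript*

We give a short elementary proof of Bertin's theorem on the exact minimax risk in sup-norm over anisotropic Hölder classes. The proof also shows that the statement needs a correction. On the whole cube it is true for $d=1$ and for $d=2$ with equal exponents, and false otherwise. For all dimensions and exponents, we prove that the original constant and estimator are exact away from a vanishing boundary layer, and we obtain the exact constant and an exact kernel estimator on the whole cube.

*Key Words:* anisotropic Hölder class, boundary effect, exact constant, sup-norm, white noise.

## 1 Introduction

Suppose that we observe

$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in[0,1]^d,\tag{1}$$

with $W$ a Brownian sheet and $\sigma>0$ known. Fix $\beta\in(0,1]^d$ and $L\in(0,\infty)^d$. Then

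$$\rho(x,y)=\sum_{i=1}^d L_i|x_i-y_i|^{\beta_i}$$

is a metric on $\mathbb R^d$, and the anisotropic Hölder class $\Sigma$ consists of the functions $f:\mathbb R^d\to\mathbb R$ that are 1-Lipschitz for $\rho$. Put

$$\bar\beta=\Big(\sum_i 1/\beta_i\Big)^{-1},\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\bar\beta/(2\bar\beta+1)}.$$

The loss $w:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, vanishes at $0$ and grows at most polynomially. The risk of an estimator on a set $T\subset[0,1]^d$ is

$$R_n(\hat f_n,T)=\sup_{f\in\Sigma}\mathbb E_f\,w\Big(\psi_n^{-1}\sup_{t\in T}|\hat f_n(t)-f(t)|\Big).$$

We omit $T$ when it is the whole cube. Theorem 1 of Bertin (2004) asserts that an explicit kernel estimator $f_n^*$ and an explicit constant $C_0$, both recalled in Section 2, satisfy

$$\lim_{n\to\infty}\ \inf_{\hat f_n}R_n(\hat f_n)=\lim_{n\to\infty}R_n(f_n^*)=w(C_0).\tag{2}$$

The first result of this kind is due to Korostelev (1993), for regression on an interval. Cone-shaped kernels and lower bounds built from signed cones come from his work, and we use them in Bertin's anisotropic form. Donoho (1994) explained the constant through optimal recovery. Later work covers densities (Korostelev and Nussbaum, 1999), the sphere (Klemelä, 1999), random design (Gaïffas, 2007) and compact manifolds (Bubenik et al., 2010).

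**Relation (2) is false in general.** The proof of Proposition 2 in Bertin (2004) takes the boundary kernels to have the same $L^2$ norm as the interior kernel. In fact each one-sided coordinate doubles the squared norm. A face of the cube can be large enough for this to matter, and then no estimator attains $C_0$. Theorem 1 below proves (2) for every $(d,\beta)$ for which it is true. It also gives two corrected versions valid for all $(d,\beta)$, one keeping the cube and one keeping $C_0$ and $f_n^*$. We know of no earlier correction. Similar maxima over faces occur in random coverage problems (Penrose, 2023).

Bertin's proof evaluates the bias and the variance separately, derives a Gaussian supremum inequality uniform in the bandwidths from an entropy bound of Lifshits, and solves a Bayes problem. The proofs of Gaïffas (2007) and Bubenik et al. (2010) avoid Gaussian suprema by applying the kernel only on a grid, so they do not cover an estimator such as $f_n^*$. We keep the kernel estimator and simplify the argument in three ways.

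- One pathwise inequality replaces the computation and balancing of bias and variance. It is an elementary form of Donoho's optimal recovery relation, and it holds unchanged at the boundary. Only one integral remains to be computed, and it serves for both bounds.
- After rescaling, the noise is a stationary process that does not depend on $n$. Union bounds then suffice, with no entropy integral or concentration theorem.
- The lower bound follows from bounding a likelihood ratio by its maximum.

We use two textbook results. The first is Kolmogorov's criterion: a centred Gaussian process on $\mathbb R^d$ has a continuous version if, for some $D,b>0$,

$$\mathbb E(X_x-X_y)^2\le D|x-y|_\infty^b\qquad\text{whenever }|x-y|_\infty\le1.\tag{3}$$

The second is the Cameron–Martin formula: in model (1), for $f\in L^2([0,1]^d)$,

$$\frac{d\mathbb P_f}{d\mathbb P_0}=\exp\Big\{\frac n{\sigma^2}\int_{[0,1]^d} f\,dY-\frac n{2\sigma^2}\int_{[0,1]^d} f^2\Big\}.$$

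Section 2 states the theorem, and Sections 3 and 4 prove its two halves. The Appendix contains the integral and a Gaussian tail bound.

## 2 The estimator and main result

Bertin's constant is

$$C_0=\Big(\sigma^2\,\frac{\bar\beta+1}{\alpha\bar\beta^3}\prod_iL_i^{1/\beta_i}\Big)^{\bar\beta/(2\bar\beta+1)},\qquad \alpha=\frac{2^d\prod_i\Gamma(1/\beta_i)}{\Gamma(1/\bar\beta)\prod_i\beta_i}.$$

For a fixed parameter $\lambda>0$, set

$$c_\lambda=\lambda^{\bar\beta/(2\bar\beta+1)}C_0,\qquad a=c_\lambda\psi_n,\qquad h_i=(a/L_i)^{1/\beta_i}.$$

Throughout, $n$ is so large that every $h_i\le1/4$. Division by $h=(h_1,\dots,h_d)$ is coordinatewise.

Cut the $i$-th side of the cube into $[0,h_i)$, $[h_i,1-h_i]$ and $(1-h_i,1]$. This divides the cube into $3^d$ *blocks*. The *window* of a block is $G=\prod_iG_i$, where $G_i$ is $[0,1]$, $[-1,1]$ or $[-1,0]$ in the three respective cases. Its *type* is the set $S=\{i:G_i\ne[-1,1]\}$ of one-sided coordinates. For $t$ in a block with window $G$, define

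$$\phi_t(u)=\big(a-\rho(u,t)\big)_+\,I_G\Big(\frac{u-t}h\Big),\qquad f_{n,\lambda}(t)=\frac{\int\phi_t\,dY}{\int\phi_t},\tag{4}$$

where $I_G$ is the indicator of $G$. Each $\phi_t$ is supported in the cube. For $\lambda=1$, this is exactly Bertin's estimator $f_n^*$, boundary kernels included.

For $S\subset\{1,\dots,d\}$ and $t$ in a block of type $S$, put

$$s_S=\frac{\sqrt n}{\sigma}\|\phi_t\|_2,\qquad M_S=\prod_{i\notin S}\frac1{h_i},\qquad \kappa_S=2^{|S|}\sum_{i\notin S}\frac{\bar\beta}{\beta_i}.$$

Here $s_S$ is the signal-to-noise ratio of one cone, and $M_S$ is the order of the number of disjoint cones centred in the block. The following lemma, proved in the Appendix, compares the two.

**Lemma 1.** *The number $s_S$ does not depend on the choice of $t$. As $n\to\infty$,*

$$s_S\to\infty\qquad\text{and}\qquad\frac{2\log M_S}{s_S^2}\to\frac{\kappa_S}{\lambda}.$$

Let $\kappa=\max_S\kappa_S$. Since $\kappa_\emptyset=1$, we have $\kappa\ge1$.

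**Theorem 1.** *Let $d,\beta,L,\sigma$ and $w$ be as in Section 1.*

*(i) On the whole cube,*

$$\lim_{n\to\infty}\ \inf_{\hat f_n}R_n(\hat f_n)=\lim_{n\to\infty}R_n(f_{n,\kappa})=w\big(\kappa^{\bar\beta/(2\bar\beta+1)}C_0\big).$$

*(ii) On the central block $T_n^\circ=\prod_i[h_i,1-h_i]$ of $f_n^*$,*

$$\lim_{n\to\infty}\ \inf_{\hat f_n}R_n(\hat f_n,T_n^\circ)=\lim_{n\to\infty}R_n(f_n^*,T_n^\circ)=w(C_0).$$

**Remark.** The numbers $\bar\beta/\beta_i$ sum to 1, while $\kappa_{\{i\}}=2(1-\bar\beta/\beta_i)$ and $\kappa_{\{1,\dots,d\}}=0$. Hence $\kappa=1$ exactly when $d=1$, or $d=2$ and $\beta_1=\beta_2$. In those cases (i) is (2). In all other cases (2) fails for every strictly increasing $w$. For example, for $\beta=(1,1,1)$ or $\beta=(1,1/2)$, the constant $C_0$ must be replaced by $(4/3)^{1/5}C_0$.

The theorem follows from two inequalities. Section 3 shows that if $T_n$ is a union of blocks whose types satisfy $\kappa_S\le\lambda$, then

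$$\limsup_{n\to\infty}R_n(f_{n,\lambda},T_n)\le w(c_\lambda).\tag{5}$$

Let $F_S$ be the set of points with $t_i=0$ for $i\in S$ and $t_i\in[1/4,3/4]$ for $i\notin S$. Section 4 shows that if $0<\lambda<\kappa_S$, then

$$\liminf_{n\to\infty}\ \inf_{\hat f_n}R_n(\hat f_n,F_S)\ge w(c_\lambda).\tag{6}$$

For (i), apply (5) with $\lambda=\kappa$, and (6) with $S$ such that $\kappa_S=\kappa$, letting $\lambda\uparrow\kappa$. For (ii), apply (5) with $\lambda=1$, and (6) with $F_\emptyset\subset T_n^\circ$, letting $\lambda\uparrow1$.

## 3 Upper bound

Write $S(t)$ for the type of the block containing $t$, and define

$$\xi_t=\frac{\int\phi_t\,dW}{\|\phi_t\|_2},\qquad U_n=\max\Big(1,\ \sup_{t\in T_n}\frac{|\xi_t|}{s_{S(t)}}\Big).$$

Neither depends on $f$. We take the stochastic integrals to be continuous in $t$ on each block, which the proof of Proposition 2 shows to be possible.

**Proposition 1.** *For all $f\in\Sigma$ and $t\in T_n$, we have $|f_{n,\lambda}(t)-f(t)|\le aU_n$.*

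*Proof.* Wherever $\phi_t(u)>0$, we have $|f(u)-f(t)|\le\rho(u,t)=a-\phi_t(u)$. Also $\sigma n^{-1/2}\int\phi_t\,dW=(\xi_t/s_{S(t)})\int\phi_t^2$. Therefore

$$|f_{n,\lambda}(t)-f(t)|\int\phi_t\ \le\ \int\phi_t(a-\phi_t)+U_n\int\phi_t^2\ \le\ aU_n\int\phi_t,$$

where the last step uses $U_n\ge1$ and $0\le\phi_t\le a$. □

**Proposition 2.** *Under the hypothesis of (5), $U_n\to1$ in probability, and each moment of $U_n$ remains bounded as $n\to\infty$.*

*Proof.* Fix a block $\Delta\subset T_n$ with window $G$ and type $S$. Write $|v|_\beta=\sum_i|v_i|^{\beta_i}$ and $Q(v)=(1-|v|_\beta)_+I_G(v)$, so that $\phi_t(u)=aQ((u-t)/h)$. With $W'$ a white noise on $\mathbb R^d$, let

$$X_x=\frac1{\|Q\|_2}\int Q(v-x)\,dW'_v,\qquad x\in\mathbb R^d.$$

This process is stationary, has variance 1 and does not depend on $n$. Comparing covariances shows that $(\xi_t)_{t\in\Delta}$ has the law of $(X_{t/h})_{t\in\Delta}$.

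The difference $|Q(v-x)-Q(v)|$ is at most $|x|_\beta$ on $G\cap(G+x)$. It is at most 1 on the symmetric difference of these two boxes, whose volume is at most $d2^d|x|_\infty$, and it vanishes elsewhere. So $X$ satisfies (3) with $b=\min_i\beta_i$, and we may take it continuous.

Fix $z>1$. For large $n$, Lemma 1 gives $s_S\ge1$ and $M_S\le e^{zs_S^2/2}$. The set $\Delta/h$ is covered by at most $M_S$ unit cubes. Applying Lemma 2 of the Appendix to each of them, we get for all $r\ge z$

$$\mathbb P\Big[\sup_{t\in\Delta}|\xi_t|>zrs_S\Big]\le AM_Se^{-r^2s_S^2/2}\le Ae^{-(r^2-z)s_S^2/2},$$

with $A$ independent of $n$ and $r$. Sum this over the at most $3^d$ blocks. The choice $r=z$ gives $\mathbb P[U_n>z^2]\to0$ for every $z>1$. The choice $z=2$ gives $\mathbb P[U_n>2r]\le A'e^{-r^2/2}$ for all $r\ge2$ and all large $n$, which bounds the moments. □

By Proposition 1, $R_n(f_{n,\lambda},T_n)\le\mathbb E\,w(c_\lambda U_n)$. By Proposition 2 and the assumptions on $w$, the variables $w(c_\lambda U_n)$ tend to $w(c_\lambda)$ in probability and are bounded in $L^2$. Their expectations therefore tend to $w(c_\lambda)$, which proves (5).

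## 4 Lower bound

Fix $S$ and $0<\lambda<\kappa_S$, and write $s=s_S$. Let $t^1,\dots,t^M$ be the points of $F_S$ whose $i$-th coordinate is an integer multiple of $2^{1/\beta_i}h_i$ for every $i$. Then $M/M_S$ tends to a positive constant, and $\rho(t^j,t^k)\ge2a$ for $j\ne k$. In particular, the open $\rho$-balls $B_j$ with centre $t^j$ and radius $a$ are disjoint. For $\theta\in\{-1,1\}^M$, define

$$f_\theta(u)=\sum_{j=1}^M\theta_j\big(a-\rho(u,t^j)\big)_+,\qquad u\in\mathbb R^d.$$

These functions belong to $\Sigma$. Indeed, if $x\in B_j$ and $y\in B_k$ with $j\ne k$, then

$$|f_\theta(x)-f_\theta(y)|\le2a-\rho(x,t^j)-\rho(y,t^k)\le\rho(x,y).$$

For any other pair $x,y$, at most one summand contributes, and each summand is 1-Lipschitz.

**Proposition 3.** *Let $\Phi$ be the standard normal distribution function. For any estimator $\hat f_n$, the events $E_\theta=\{\max_j|\hat f_n(t^j)-f_\theta(t^j)|<a\}$ satisfy*

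$$\min_\theta\mathbb P_{f_\theta}(E_\theta)\le\Phi(s)^M.$$

*Proof.* Since $f_\theta(t^j)=a\theta_j$, on $E_\theta$ each $\hat f_n(t^j)$ has the sign of $\theta_j$. So these events are disjoint.

Each $t^j$ lies in a block of type $S$ and has $t^j_i=0$ for $i\in S$. The window in (4) thus removes only the part of the cone outside the cube, and $f_\theta=\sum_j\theta_j\phi_{t^j}$ on the cube. The variables $\xi_j=\xi_{t^j}$ are independent standard normal, and under $\mathbb P_0$ the Cameron–Martin density of $\mathbb P_{f_\theta}$ is $\prod_je^{s\theta_j\xi_j-s^2/2}$. Bounding $\theta_j\xi_j$ by $|\xi_j|$ and using disjointness,

$$2^{-M}\sum_\theta\mathbb P_{f_\theta}(E_\theta)\le2^{-M}\,\mathbb E_0\prod_{j=1}^Me^{s|\xi_j|-s^2/2}=\Big(\int_0^\infty\frac{e^{-(x-s)^2/2}}{\sqrt{2\pi}}\,dx\Big)^M=\Phi(s)^M.\qquad\square$$

Since $a=c_\lambda\psi_n$ and $w$ is non-negative and non-decreasing, every estimator satisfies

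$$R_n(\hat f_n,F_S)\ge w(c_\lambda)\big(1-\Phi(s)^M\big).$$

Now $1-\Phi(s)\ge e^{-(s+1)^2/2}/\sqrt{2\pi}$, so Lemma 1 gives

$$M\big(1-\Phi(s)\big)\ge\exp\Big\{\Big(\frac{\kappa_S}\lambda-1+o(1)\Big)\frac{s^2}2\Big\}\to\infty.$$

Hence $\Phi(s)^M\le e^{-M(1-\Phi(s))}\to0$. This proves (6), and with it Theorem 1.

## 5 Appendix

*Proof of Lemma 1.* By scaling, $\{v:|v|_\beta\le r\}$ has volume $Vr^{1/\bar\beta}$ for some constant $V$. Integrating $e^{-|v|_\beta}$ by level sets and by coordinates gives $V\,\Gamma(1+1/\bar\beta)=\prod_i2\Gamma(1+1/\beta_i)$, that is, $V=\alpha\bar\beta$. Thus

$$J:=\int_{\mathbb R^d}(1-|v|_\beta)_+^2\,dv=\int_0^12(1-r)Vr^{1/\bar\beta}\,dr=\frac{2\alpha\bar\beta^3}{(\bar\beta+1)(2\bar\beta+1)}.$$

By symmetry, each one-sided coordinate of the window halves this integral. The definitions of $h_i$, $a$ and $C_0$ then give

$$s_S^2=\frac n{\sigma^2}\,\frac{J}{2^{|S|}}\,a^{2+1/\bar\beta}\prod_iL_i^{-1/\beta_i}=\frac{2\lambda}{2^{|S|}}\cdot\frac{\log n}{2\bar\beta+1},
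\qquad
\log M_S=\Big(\sum_{i\notin S}\frac{\bar\beta}{\beta_i}+o(1)\Big)\frac{\log n}{2\bar\beta+1}.$$

The lemma follows. □

**Lemma 2.** *Let $X$ be a continuous centred Gaussian process on $[0,1]^d$ with variance 1, satisfying (3). For each $z>1$ there is $A<\infty$ such that*

$$\mathbb P\Big[\sup_x|X_x|>zr\Big]\le Ae^{-r^2/2}\qquad\text{for all }r\ge1.$$

This is an easy case of the tail estimate of Landau and Shepp (1970) and Marcus and Shepp (1972). We prove it by the classical dyadic argument.

*Proof.* By continuity it suffices to consider $x\in[0,1)^d$. Let $x^{(k)}=2^{-k}\lfloor2^kx\rfloor$, coordinatewise. This point takes $2^{kd}$ values and determines $x^{(k-1)}$. By (3), $X_{x^{(k)}}-X_{x^{(k-1)}}$ has standard deviation at most $\delta_k=\sqrt D\,2^{-kb/2}$. Choose $m$ with $\sum_{k>m}k\delta_k\le z-1$.

If $|X_{x^{(m)}}|\le r$ and $|X_{x^{(k)}}-X_{x^{(k-1)}}|\le k\delta_kr$ for all $x$ and all $k>m$, then telescoping gives $\sup_x|X_x|\le zr$. A standard normal variable exceeds $y\ge0$ in absolute value with probability at most $e^{-y^2/2}$. So the probability that one of these conditions fails is at most

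$$2^{md}e^{-r^2/2}+\sum_{k>m}2^{kd}e^{-k^2r^2/2}\le\Big(2^{md}+\sum_{k>m}2^{kd}e^{-(k^2-1)/2}\Big)e^{-r^2/2}.\qquad\square$$

## References

Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*, 10(5):873–888. Statements and numbering are quoted from the manuscript version.

Bubenik, P., Carlsson, G., Kim, P. T., and Luo, Z.-M. (2010). Statistical topology via Morse theory, persistence and nonparametric estimation. *Contemp. Math.*, 516:75–92. arXiv:0908.3668.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99(2):145–170.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77:782–794. arXiv:math/0509634.

Klemelä, J. (1999). Asymptotic minimax risk for the white noise model on the sphere. *Scand. J. Statist.*, 26:465–473.

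Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.*, 38(4):875–882.

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, 5(6):1099–1118.

Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā Ser. A*, 32:369–378.

Marcus, M. B. and Shepp, L. A. (1972). Sample behavior of Gaussian processes. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, volume 2, pages 423–441.

Penrose, M. D. (2023). Random Euclidean coverage from within. *Probab. Theory Related Fields*, 185:747–814. arXiv:2101.06306.
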